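# What an Average Learning Rate Can Certify: The Exact Security Exponent for Monotone Defenders and I.I.D. Payloads

Claude

*Autonomous unpublished manuscript*

**Abstract.** Valizadeh and van Dijk bound the probability of $k$ breaches in $T$ moves against a defender who, given $l$ attack samples, blocks a move with probability $f(l)$. Their Markov model lets $l$ alone determine the quality of the filter, whereas a measured $f$ is an average over samples. We determine how far their guarantee extends to such averages when payloads are i.i.d. and the learner is monotone (adding samples never unblocks a payload). For every nondecreasing $f$, we find the exact supremum of the exponents $\kappa$ for which all such learners with average rate at least $f$ obey a bound $\mathrm{poly}(T)e^{-\kappa k}$. This supremum can be zero when the Markov model is exponentially secure; the worst possible loss replaces $k$ by $\sqrt k$. Without monotonicity, even $1-f(l)=O(l^{-2})$ allows a winning probability $\Omega(k^{-2})$ in $O(k)$ moves.

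## 1 Introduction

A defense that generates signatures from captured traffic gets stronger the longer it is attacked. Valizadeh and van Dijk [1] turned this observation into security statements of a cryptographic kind. In their game, a defender holding $l$ attack samples blocks the next move with probability $f(l)$, the *learning rate*. If $1-f(l)\le d/(l+2)^2$ with $d$ small enough, they show that the probability $w(k,T)$ of $k$ breaches within $T$ moves is at most $\mathrm{poly}(T)e^{-\kappa k}$ for some $\kappa>0$. As a main direction for future work, they propose estimating $f$ and deriving a worst-case guarantee from the estimate.

This step needs care. The Markov model assumes that any $l$ samples give an equally good filter. A signature generator can be lucky or unlucky with its samples, and an experiment reports the average. An unlucky filter stays in force for many moves, so its misses are correlated. At a security level such as $2^{-128}$, these correlations can dominate.

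**Our Approach.** We keep the game of [1] but let the filter depend on the captured payloads, which are drawn independently from a fixed distribution. We ask for the best guarantee that holds for all learners whose average rate is at least $f$.

**Contributions & Results.** All results concern this i.i.d. game.

- For monotone learners, we determine the optimal exponent $\kappa(f)$ exactly, for every nondecreasing $f$ and all game parameters (Theorem 1). It is governed by the geometric sequences that fit below $1-f$.
- We give an explicit bound for monotone learners (Theorem 2) and apply it to learning rates studied in [1] (Corollary 1). For $1-f(l)=A/(l+A)$ with $A\ge1$, the exponent is exactly $\ln(1+\gamma/(eAp))$, where $\gamma$ is the sampling probability and $p$ is the attacker's success probability. The Markov model has an exponent bounded below independently of $A$.
- If the Markov model is exponentially secure, monotone learners satisfy $w(k,T)\le \mathrm{poly}(T)e^{-\sqrt k}$. An example shows that the order $\sqrt k$ cannot be improved (Theorem 3).
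- Without monotonicity, the rate recommended in [1] gives no negligible bound (Theorem 4).
- In the CodeRed case study of [1], a monotone learner that meets the assumed rate at every $l$ loses with probability above $2^{-43}$. The estimate in [1] for the Markov model is $2^{-128}$.

**Paper Organization.** Section 2 reviews earlier work and Section 3 defines the game. Section 4 states the results, Section 5 treats the case study, and Section 6 concludes. Calculations and proofs are in the appendices.

## 2 Background and Related Work

The closest work is [1], which introduced the game and its capacity regions. A follow-up [2] models worm propagation by differential equations and shows that miss rates of order $l^{-\alpha}$ keep the infection bounded exactly when $\alpha>1$. In both papers, the detection rate is a deterministic function of the sample count.

Venkataraman et al. [3] prove mistake lower bounds for signature generators whose samples are chosen adversarially. Our lower bounds need no adversarial choice of samples. Majumdar and Chavan [4] bound the time needed to repair a fixed finite attack surface when repairs persist and all attacks remain discoverable.

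In learning theory, Aden-Ali et al. [5] show that an algorithm with optimal expected risk can have tails no better than Markov's inequality allows. Theorem 4 is a simple instance of the same phenomenon. Hanneke [6] proves high-probability risk bounds for monotone rules in terms of VC dimension or compression size. Tail estimates for randomized incremental constructions [7, 8] control cumulative costs using the structure of the underlying problem. We assume only monotonicity and the average curve. To our knowledge, the optimal tail exponent under these assumptions has not been determined before.

Several of our tools have classical sources. Lemma 4 is a version of a known property of monotone events [9, 10], which we derive from Finner's inequality [11]. The recursion in Lemma 5 is in the spirit of the Kleitman–Winston algorithm [12] and of the shattering hierarchy used by Goel et al. [13]. Lemma 6 combines the expansion behind Kac's moment formula [14] with a decomposition at records, and its form resembles Spitzer's identity [15].

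## 3 Game Modeling

### 3.1 The Game with Sample-Dependent Filters

**[Game Setup]** Fix $p,\gamma\in(0,1]$ and $h\in[0,1-p]$. A *learner* comes with a payload space $X$ and a distribution $\nu$ on $X$. It maps each finite sequence $S$ of payloads to a set $F(S)\subseteq X$ of blocked payloads. We assume that $\{(S,x):x\in F(S)\}$ is measurable. The *miss rate* of $S$ is
$$R(S)=\nu(X\setminus F(S)).$$
The game starts with $S$ empty.

**[Attacker]** Each move carries a payload drawn from $\nu$. Its target is vulnerable with probability $p$, a honeypot with probability $h$, and neither otherwise. The move is *tapped* with probability $\gamma$. Payloads, targets and taps are all independent.

A move is a *breach* if its payload is outside the current $F(S)$ and its target is vulnerable. Let $K_T$ count the breaches in the first $T$ moves, and put $w(k,T)=\Pr[K_T\ge k]$.

**[Defender]** A payload is *captured* if the move is tapped, or if it is unblocked and reaches a honeypot. It is then appended to $S$ after the move.

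Throughout, $f:\{0,1,\dots\}\to[0,1]$ is nondecreasing and $\varepsilon(l)=1-f(l)$.

**Definition 1.** A learner has *rate at least $f$* if $\mathbb E R(x_1,\dots,x_l)\le\varepsilon(l)$ for all $l\ge0$, where the $x_i$ are i.i.d. from $\nu$. It has *rate exactly $f$* if equality always holds. It is *monotone* if $F(S)\subseteq F(S')$ whenever $S$ is a sub-multiset of $S'$.

A monotone learner thus ignores the order of its samples and never withdraws a signature. Examples are blacklists, blocking a fixed neighborhood of each sample, and the conjunction of all dictionary tokens common to the samples (cf. [16]).

Monotonicity also arises when false alarms are forbidden. Consider a family of possible worlds $(A,B)$, each consisting of disjoint sets of attack payloads and benign payloads. The largest filter that never blocks a benign payload is $X\setminus\bigcup\{B:S\subseteq A\}$, which is monotone in $S$.

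### 3.2 The Markov Model as a Special Case

Take $\nu$ uniform on $[0,1]$ and $F(S)=[0,f(|S|))$. This learner is monotone, has rate exactly $f$, and reproduces the Markov model of [1]. We use the following routine estimate for comparison.

**Lemma 1.** In the Markov model,
$$w(k,T)\le\Big(1+\frac{\gamma}{2p}\Big)^{-k}\exp\Big(\sum_{l<T}\varepsilon(l)\Big).$$

## 4 Security Analysis

### 4.1 The Security Exponent

**Definition 2.** A learner *achieves exponent* $\kappa\ge0$ if, for some $c$,
$$w(k,T)\le(2T)^c e^{-\kappa k}\qquad\text{for all }k,T\ge1.$$
The *security exponent* $\kappa(f)$ is the supremum of the exponents achieved by all monotone learners with rate at least $f$.

Suppose the budget is $2^t$ and the winning probability must be at most $2^{-s}$. An exponent $\kappa>0$ guarantees this for $k\ge(s+ct+c)(\ln2)/\kappa$. A learner therefore has a capacity region in the sense of [1] exactly when it achieves a positive exponent, and $(\ln2)/\kappa$ is the number of breaches to be tolerated per bit of security.

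### 4.2 Trigger Learners

For $r,a\in[0,1]$, the *trigger learner* $\mathcal L(r,a)$ has $\nu$ uniform on $[0,1]$. It leaves exactly $H=[0,r)$ unblocked until it captures a payload from the trigger set $Z=(1-a,1]$. After that, it blocks everything. Its average miss rate is the geometric sequence $r(1-a)^l$.

The sets $H$ and $Z$ overlap in mass $v=\max\{0,r+a-1\}$. For $\theta\ge0$, define
$$D_\theta(r,a)=\theta p(r-\gamma v)-\gamma a-(1-\gamma)hv. \tag{1}$$
When $r+a\le1$, this is simply $\theta pr-\gamma a$.

To interpret (1), consider one move against any filter whose unblocked set $H$ has mass $r$. Let $Z$ be any set of mass $a$, and put $v'=\nu(H\cap Z)\ge v$. A payload of $Z$ is captured with probability $\gamma a+(1-\gamma)hv'$. A breach without such a capture has probability $p(r-\gamma v')$. Hence
$$\mathbb E\big[(1+\theta)^{\mathbf 1[\text{breach}]}\,\mathbf 1[\text{no capture in }Z]\big]\le1+D_\theta(r,a), \tag{2}$$
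with equality if $v'=v$.

The function $D_\theta$ is continuous, nondecreasing in $\theta$, and decreasing in $a$. Since $0\le v\le a$,
$$\theta pr-(1+\theta)a\le D_\theta(r,a)\le\theta pr-\gamma a. \tag{3}$$

The next lemma gives a lower bound for finite budgets.

**Lemma 2.** Let $H,Z$ be disjoint sets of masses $r,a>0$. Suppose $H$ is unblocked whenever $S$ avoids $Z$. Suppose also that $Z$ is always blocked or that $h=0$. If $k\ge1$ is an integer and $T(pr+\gamma a)\ge k$, then
$$w(k,T)\ge\frac12\Big(\frac{pr}{pr+\gamma a}\Big)^k .$$

### 4.3 Formula for $\kappa(f)$

The trigger learners that meet the rate $f$ up to $n$ samples are given by
$$G_n=\{(r,a)\in[0,1]^2:\ r(1-a)^l\le\varepsilon(l)\text{ for }0\le l\le n\},$$
where $0^0=1$. These sets are compact, decrease with $n$, and contain $(0,0)$. Put $G_\infty=\bigcap_nG_n$ and
$$\Delta_\theta(n)=\max_{(r,a)\in G_n}D_\theta(r,a),\qquad
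\theta^*=\sup\Big\{\theta\ge0:\ \sum_{n<T}\Delta_\theta(n)=O(\log T)\Big\}.$$
Here $\Delta_\theta(n)$ is nonnegative, nonincreasing in $n$, and nondecreasing in $\theta$.

**Theorem 1 (Exact security exponent).** For every nondecreasing $f$ and all $p,\gamma,h$ as in Section 3,
$$\kappa(f)=\ln(1+\theta^*).$$
More precisely:

(a) If $0<\theta<\theta^*$, there is $c=c(f,p,\gamma,h,\theta)$ such that every monotone learner with rate at least $f$ satisfies $w(k,T)\le(2T)^c(1+\theta)^{-k}$ for all $k,T\ge1$.

(b) If $\kappa>\ln(1+\theta^*)$, some monotone learner with rate at least $f$ does not achieve exponent $\kappa$.

The learner in (b) is either one trigger learner or a combination of them at widely separated scales. Part (a) says that no other monotone learner forces a smaller exponent.

By (3), $\kappa(f)>0$ if and only if
$$\sum_{n<T}\ \max_{(r,a)\in G_n}(r-Ba)=O(\log T)\qquad\text{for some }B>0.$$
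This condition does not involve $p$, $\gamma$ or $h$.

For $h=0$, the lower bound also binds every defender that must avoid false alarms in a suitable family of worlds. Given the learner $F$ from (b), take the worlds $(X,\emptyset)$ and $(A,X\setminus(F(A)\cup A))$ for finite $A$. Such a defender can block only payloads in $F(S)\cup S$. In our construction, payloads almost surely do not repeat, so this defender suffers every breach that $F$ suffers.

### 4.4 An Explicit Upper Bound

**Theorem 2 (Explicit bound).** Consider a monotone learner with rate at least $f$. Let $C>0$ satisfy $(l+1)\varepsilon(l)\le C$ for all $l<T$. For $0<y<1$, put
$$\theta=\frac{y\gamma}{eCp},\qquad M=\frac p\gamma\sum_{l<T}\varepsilon(l).$$
Then
$$w(k,T)\le(1+\theta)^{-k}\exp\Big(\theta M\Big(1+\frac{ey}{1-y}\Big)\Big).$$

**Corollary 1.**

(a) If $\varepsilon(l)\le d/(l+2)^2$, then every monotone learner with rate at least $f$ satisfies, for all $T$,
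$$w(k,T)\le80\Big(\frac{pd}{pd+\gamma}\Big)^k.$$

(b) If $\varepsilon(l)=A/(l+A)$ with $A\ge1$, then
$$\kappa(f)=\ln\Big(1+\frac{\gamma}{eAp}\Big).$$

(c) Fix $d\in(0,4]$ and $p,\gamma,h$. Let $\varepsilon(l)=1$ for $l<L^*$ and $\varepsilon(l)=d/(l-L^*+2)^2$ for $l\ge L^*$. As $L^*\to\infty$,
$$\Omega(1/L^*)\le\kappa(f)\le O\big((\log L^*)/L^*\big).$$

Part (a) extends the exponential security proved in [1, Theorem 4] to all monotone learners and all $d$. Part (b) shows that the constant $e$ in the definition of $\theta$ in Theorem 2 is optimal.

Part (c) concerns delayed learning. The capacity region in [1, Corollary 2] charges $\Theta(L^*)$ breaches per bit of security. In the Markov model, Lemma 1 reduces this to a constant. For monotone learners in general, the charge can be improved by at most a factor $O(\log L^*)$.

### 4.5 The Largest Loss Relative to the Markov Model

**Theorem 3 (Square-root law).**

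(a) Suppose the Markov model with rate $f$ achieves a positive exponent. Then there is $c$ such that every monotone learner with rate at least $f$ satisfies $w(k,T)\le(2T)^ce^{-\sqrt k}$ for all $k,T\ge1$.

(b) There are an $f$ whose Markov model achieves a positive exponent, and a monotone learner with rate exactly $f$, for which no bound $w(k,T)\le(2T)^ce^{-\psi(k)}$ with $\psi(k)/\sqrt k\to\infty$ holds.

Thus two monotone learners can have identical learning rates although only one has a capacity region. If "negligible" means only superpolynomially small, then exponential security of the Markov model does imply a $\mathrm{poly}(T)\,\mathrm{negl}(k)$ bound for monotone learners.

### 4.6 Non-monotone Learners

**Theorem 4 (Monotonicity is needed).** Let $\varepsilon(l)=d/(l+2)^2$ with $0<d\le4$. There are two learners with rate at least $f$ for which $w(k,T)=\Omega(k^{-2})$ at some budget $T=O(k)$. The first never unblocks a payload when a sample is appended. The second ignores the order of its samples.

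Neither half of monotonicity is therefore sufficient by itself.

## 5 Case Study

The CodeRed example in [1, Appendix A.1] uses
$$p=8.15\cdot10^{-5},\qquad \gamma=0.05,\qquad \varepsilon(l)=\frac{1000}{l+1000},$$
and a one-month budget of $T=31\cdot24\cdot10188$ moves. By extrapolation, [1] estimates that $w(130,T)\le2^{-128}$ in the Markov model. We do not dispute that estimate, but it does not follow from the learning rate alone.

| Defender | Winning probability |
|---|---|
| Markov model, as estimated in [1] | $w(130,T)\le2^{-128}$ |
| A monotone learner with rate exactly $f$ ($h=0$) | $w(130,T)>2^{-100}$ |
| A monotone learner with rate at least $f$ (any $h$) | $w(130,T)>2^{-43}$ |
| Every monotone learner with rate at least $f$ (any $h$) | $w(715,T)\le2^{-128}$ |

By Corollary 1(b), the optimal asymptotic cost for these parameters is about $3.4$ breaches per bit of security.

## 6 Concluding remarks and future directions

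For i.i.d. payloads and monotone learners, Theorem 1 gives the best exponent that a lower bound on the average learning rate can certify. The obstacle to a better exponent is a learner whose progress depends on rare informative samples.

We have not determined the best degree $c$ of the polynomial factor for a given exponent, which would describe the whole capacity region. We also leave open the exponent for learners with rate exactly $f$, which may exceed $\kappa(f)$. Finally, our upper bounds do not cover attackers who choose their payloads adaptively.

## A Security Analysis of the Case Study

Here $T=7{,}579{,}872$.

**Rate exactly $f$.** Let payloads $(x',x'')$ be uniform on $[0,1]^2$. Block a payload if its first coordinate is less than the largest value of $(x'')^{1000}$ in the sample, taken to be $0$ for the empty sample. This learner is monotone, and its average detection rate is $l/(l+1000)$.

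Apply Lemma 2 with $Z=\{(x'')^{1000}>0.8\}$ and $H=\{x'>0.8\}\setminus Z$. Then $a=1-0.8^{0.001}$ and $r=0.2(1-a)$. We have $T(pr+\gamma a)>200$ and $pr/(pr+\gamma a)>0.593$. Hence $w(130,T)\ge\frac12(0.593)^{130}>2^{-100}$.

**Rate at least $f$.** Take $\mathcal L(0.245,10^{-4})$. Since $0.245<0.1e^{0.9}$, inequality (8) below shows that it has rate at least $f$. We have $T(pr+\gamma a)>189$ and $pr/(pr+\gamma a)>0.7997$. Lemma 2 gives $w(130,T)\ge\frac12(0.7997)^{130}>2^{-43}$.

**Upper bound.** Apply Theorem 2 with $C=1000$ and $y=3/4$. Then
$$M\le\frac p\gamma\big(1+1000\ln(1+T/1000)\big)<14.6,\qquad \theta<0.1693,\qquad \ln(1+\theta)>0.1563.$$
Thus $\ln w(715,T)<22.7-715\cdot0.1563<-128\ln2$.

## B Proofs

### B.1 Elementary Estimates – Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Let $N_l$ count the breaches made by moves that start with exactly $l$ samples. The $N_l$ are independent, and $K_T\le\sum_{l<T}N_l$.

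As in [1], let $m_2,m_3,m_4$ be the probabilities at level $l$ of a breach alone, a breach with a capture, and a capture alone. Then $m_2+m_3=p\varepsilon(l)$ and $m_3+m_4\ge\gamma$. For $\theta=\gamma/(2p)$, summing a geometric series gives
$$\mathbb E(1+\theta)^{N_l}=\frac{(1+\theta)m_3+m_4}{m_3+m_4-\theta m_2}
=1+\frac{\theta p\varepsilon(l)}{m_3+m_4-\theta m_2}\le1+\varepsilon(l).$$
Markov's inequality finishes the proof. ∎

We use the following consequence of [17]: a binomial variable whose mean is at least an integer $k$ is at least $k$ with probability at least $1/2$.

**Proof of Lemma 2.** Call a move *good* if its payload is in $H$ and its target is vulnerable. Call it *bad* if its payload is in $Z$ and it is tapped. Only a bad move can add an element of $Z$ to $S$, so every good move before the first bad one is a breach.

With probability at least $1/2$, at least $k$ of the $T$ moves are good or bad. Given the positions of these moves, each is good independently with probability $pr/(pr+\gamma a)$. It suffices that the first $k$ are good. ∎

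### B.2 Three Lemmas on Monotone Learners

Fix a monotone learner. For i.i.d. payloads, put
$$q_r(l)=\Pr[R(x_1,\dots,x_l)>r].$$
If the rate is at least $f$, then $q_r(l)\le\varepsilon(l)/r$, and $R(S)\le\varepsilon(0)$ for every $S$.

Let $R_g$ be the miss rate obtained from only the tapped payloads among the first $g$ moves, and put
$$Q_r(g)=\Pr[R_g>r]=\mathbb E\,q_r(\mathrm{Bin}(g,\gamma)).$$

**Lemma 3.** If $\theta\ge0$ and $\theta pR_0<1$, then
$$\mathbb E(1+\theta)^{K_T}\le\mathbb E\prod_{g=0}^{T-1}(1-\theta pR_g)^{-1}.$$

*Proof.* We have
$$\mathbb E(1+\theta)^{K_T}=\sum_{J\subseteq\{1,\dots,T\}}\theta^{|J|}\Pr[\text{all moves in }J\text{ are breaches}].$$
Fix $J=\{t_1<\dots<t_n\}$. Before move $t_j$ there are $g_j=t_j-j$ moves outside $J$. Let $S_j$ consist of the tapped payloads among them.

By monotonicity, a breach at $t_j$ requires a vulnerable target and a payload outside $F(S_j)$. Given the moves outside $J$, these $n$ requirements are independent, with probabilities $pR(S_j)$. The term for $J$ is therefore at most $(\theta p)^n\,\mathbb E\prod_jR_{g_j}$.

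Distinct sets $J$ give distinct sequences $0\le g_1\le\dots\le g_n<T$. Summing over all such sequences gives the product. ∎

**Lemma 4.** If $m\ge n\ge1$, then $q_r(m)\le q_r(n)^{m/n}$.

*Proof.* Finner's inequality [11] implies the following. If events $E_i$ are determined by subsets of a family of independent variables, and each variable belongs to exactly $n$ of the subsets, then $\Pr[\bigcap_i E_i]\le\prod_i\Pr[E_i]^{1/n}$.

If $R(x_1,\dots,x_m)>r$, each of the $m$ cyclic windows of length $n$ also has miss rate above $r$. Apply the inequality to these $m$ events. ∎

The next lemma finds trigger sets inside an arbitrary monotone learner. We write $Sx$ for $S$ with $x$ appended.

**Lemma 5.** Let $0<a<1$ and $q_r(n)<(1-a)^n$. There is a function $\phi$ from samples to $\{0,\dots,n\}$ such that:

1. adding samples never increases $\phi$;
2. $\phi(S)=0$ if and only if $R(S)\le r$;
3. if $\phi(S)>0$, then $\nu\{x:\phi(Sx)<\phi(S)\}\ge a$.

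*Proof.* Define
$$\mathcal A_0=\{S:R(S)>r\},\qquad \mathcal A_{j+1}=\big\{S:\nu\{x:Sx\in\mathcal A_j\}>1-a\big\}.$$
By induction, each $\mathcal A_j$ is closed under taking sub-multisets. It follows that $\mathcal A_{j+1}\subseteq\mathcal A_j$.

Also by induction, appending $j$ random payloads to any $S\in\mathcal A_j$ gives a member of $\mathcal A_0$ with probability at least $(1-a)^j$. The hypothesis therefore excludes the empty sample from $\mathcal A_n$, so $\mathcal A_n$ is empty.

Set $\phi(S)=\min\{j:S\notin\mathcal A_j\}$. Properties 1 and 2 are immediate. If $\phi(S)=j+1$, then $S\notin\mathcal A_{j+1}$. So the payloads $x$ with $Sx\notin\mathcal A_j$ have mass at least $a$, which is property 3. ∎

### B.3 Upper Bound – Proof of Theorem 1(a)

Choose $\theta<\theta_1<\theta'<\theta^*$. Then
$$\sum_{n<T}\Delta_{\theta'}(n)=O(\log T). \tag{4}$$
By Markov's inequality, it suffices to prove $\mathbb E(1+\theta)^{K_T}\le(2T)^c$. No constant below depends on the learner.

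Choose $\eta>0$ with $\theta_2:=(1+\eta)^2\theta<\theta_1$, and write $a(r)=\theta_1pr/\gamma$. Choose $r_0\in(0,1/2]$ so small that $a(r_0)\le1/8$ and
$$-\ln(1-u)\le(1+\eta)u\qquad\text{for }0\le u\le\theta pr_0.$$

**Step 1: learners with $R_0\le r_0$.** Put
$$\sigma(g)=\frac{\Delta_{\theta'}(\lfloor\gamma g/2\rfloor)}{(\theta'-\theta_1)p}.$$
This sequence is nonincreasing, and (4) gives $\sum_{g<T}\sigma(g)=O(\log T)$. We claim that
$$Q_r(g)\le2e^{-\theta_1pgr}\qquad\text{for all }r>\sigma(g). \tag{5}$$

If $r\ge R_0$, the left side is zero. Otherwise let $n=\lfloor\gamma g/2\rfloor$ and $a=a(r)$. Since $r+a\le1$,
$$D_{\theta'}(r,a)=(\theta'-\theta_1)pr>\Delta_{\theta'}(n).$$
So $(r,a)\notin G_n$, and $\varepsilon(l)<r(1-a)^l$ for some $l\le n$. Here $l\ge1$, because $r<R_0\le\varepsilon(0)$. Hence $q_r(l)<(1-a)^l$, and Lemma 4 gives $q_r(m)\le(1-a)^m$ for all $m\ge n$. By the Chernoff bound and $a\le1/8$,
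$$Q_r(g)\le(1-\gamma a)^g+\Pr[\mathrm{Bin}(g,\gamma)<n]\le e^{-\gamma ag}+e^{-\gamma g/8}\le2e^{-\gamma ag}.$$
This proves (5). Integrating the tail gives
$$\mathbb E e^{\theta_2pgR_g}\le e^{\theta_2pg\sigma(g)}+\frac{2\theta_2}{\theta_1-\theta_2}\le c_1e^{\theta_2pg\sigma(g)}. \tag{6}$$

Split the moves into consecutive blocks of lengths $g_0=\lceil1/\eta\rceil$ and $g_{j+1}=\lfloor(1+\eta)g_j\rfloor$. These satisfy $g_{j+1}\ge(1+\eta/2)g_j$. Let $\hat R_j$ be the miss rate obtained from the tapped payloads of block $j$ alone. The $\hat R_j$ are independent, and $\hat R_j$ is distributed as $R_{g_j}$.

By monotonicity, $R_g\le\hat R_j$ once $g\ge g_0+\dots+g_j$. Therefore
$$\sum_{g<T}R_g\le g_0+(1+\eta)\sum_{j:\,g_j<T}g_j\hat R_j .$$
Lemma 3, the choice of $r_0$, and (6) now give
$$\ln\mathbb E(1+\theta)^{K_T}\le O(1)+\sum_{j:\,g_j<T}\big(\ln c_1+\theta_2p\,g_j\sigma(g_j)\big).$$
The sum has $O(\log T)$ terms. For $j\ge1$, the geometric growth of the blocks gives
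$$g_j\sigma(g_j)=O\Big(\sum_{g_{j-1}<g\le g_j}\sigma(g)\Big).$$
So the total is $O(\log T)$, and $\mathbb E(1+\theta)^{K_T}\le(2T)^{c_2}$.

**Step 2: reaching miss rate $r_0$.** We may assume $\varepsilon(0)>r_0$, since otherwise Step 1 suffices. For $r\in[r_0,\varepsilon(0)]$, let $a^*(r)$ be the least $a$ with $(r,a)\in G_\infty$. It exists because $G_\infty$ is closed and contains $(r,1)$.

By (4), $\Delta_{\theta'}(n)\to0$, so $D_{\theta'}(r,a^*(r))\le0$. By (3),
$$a^*(r)\ge\alpha:=\frac{\theta'pr_0}{1+\theta'}.$$
Definition (1) gives $D_\theta(r,a)\le\frac\theta{\theta'}D_{\theta'}(r,a)-(1-\frac\theta{\theta'})\gamma a$. Hence
$$D_\theta(r,a^*(r))\le-2b,\qquad\text{where } b=\tfrac12(1-\theta/\theta')\gamma\alpha>0.$$

Choose $\zeta\in(0,\alpha)$ such that moving each argument of $D_\theta$ by at most $\zeta$ changes its value by at most $b$. Consider the finitely many $r_i=r_0+i\zeta\le\varepsilon(0)$ with $i\ge0$, and put $a_i=a^*(r_i)-\zeta\in(0,1)$.

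Since $(r_i,a_i)\notin G_\infty$, some $n_i$ satisfies $\varepsilon(n_i)<r_i(1-a_i)^{n_i}$. Thus $q_{r_i}(n_i)<(1-a_i)^{n_i}$, and Lemma 5 supplies a function $\phi_i$. Put $\Phi=\sum_i\phi_i$ and $N=\sum_in_i$. Then $0\le\Phi\le N$, and $\Phi(S)=0$ exactly when $R(S)\le r_0$.

Suppose $\Phi(S)>0$, and choose $i$ with $r_i<R(S)\le r_i+\zeta$. The set $Z=\{x:\Phi(Sx)<\Phi(S)\}$ has mass at least $a_i$, so
$$D_\theta(R(S),\nu(Z))\le D_\theta(R(S),a_i)\le-b. \tag{7}$$

Let $S_t$ be the sample after move $t$, and let $\tau$ be the first time that $\Phi(S_t)=0$. Put
$$\Lambda=\frac{1+\theta}{b}>1,\qquad W_t=(1+\theta)^{K_t}\Lambda^{\Phi(S_t)}.$$
Condition on the history up to a time $t<\tau$, and take $Z$ as above for $S_t$. By (2) and (7), outcomes with no capture in $Z$ contribute at most $1-b$ to the expectation of $W_{t+1}/W_t$. On all other outcomes $\Phi$ drops, so the ratio is at most $(1+\theta)/\Lambda=b$. Thus $W_{t\wedge\tau}$ is a supermartingale, and
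$$\mathbb E(1+\theta)^{K_{T\wedge\tau}}\le\Lambda^N.$$

**Step 3: combining the bounds.** Given the history up to $\tau<T$, the rest of the game is a fresh game against the learner $S\mapsto F(S_\tau S)$. This learner is monotone, has rate at least $f$, and has initial miss rate at most $r_0$. Step 1 applies to it, so $\mathbb E(1+\theta)^{K_T}\le\Lambda^N(2T)^{c_2}$. ∎

### B.4 Matching Construction – Proof of Theorem 1(b)

Choose $\theta^*<\theta'<\theta<e^\kappa-1$. A learner achieving exponent $\kappa$ has
$$\mathbb E(1+\theta)^{K_T}\le\sum_{k\ge0}(1+\theta)^kw(k,T)\le\mathrm{poly}(T).$$
It therefore suffices to construct a monotone learner with rate at least $f$ for which $\ln\mathbb E(1+\theta)^{K_T}$ is not $O(\log T)$.

The partial sums of $\Delta_{\theta'}$ are not $O(\log T)$. Since $\Delta_{\theta'}$ is nonincreasing, all its terms are positive. Let $(r_n,a_n)\in G_n$ attain $\Delta_{\theta'}(n)$. By (3),
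$$r_n\ge\frac{\Delta_{\theta'}(n)}{\theta'p}>0,\qquad a_n\le\frac{\theta'pr_n}{\gamma}.$$

**Case 1: $r_n$ does not tend to $0$.** A subsequence converges to some $(r,a)\in G_\infty$ with $r>0$ and $D_{\theta'}(r,a)\ge0$. We have $r-\gamma v>0$: otherwise (1) would force $a=0$, hence $v=0$ and $r=0$. It follows that $D_\theta(r,a)>0$.

The learner $\mathcal L(r,a)$ has rate at least $f$. Restricting to games in which no trigger is captured, and using equality in (2), gives
$$\mathbb E(1+\theta)^{K_T}\ge(1+D_\theta(r,a))^T.$$

**Case 2: $r_n\to0$.** Choose $\eta\in(0,1)$ and then $\Gamma>1$ such that
$$\beta:=(1-\eta)\theta-(1+\eta)\theta'>0,\qquad \frac{2\Gamma^{-\eta/2}}{1-\Gamma^{-\eta}}\le\eta.$$
Let group $i$ consist of those $n$ with $\Gamma^{-i-1}<r_n\le\Gamma^{-i}$. Each group is finite. For a nonempty group, let $n_i$ be its largest element, and put
$$u_i=r_{n_i},\qquad \alpha_i=\theta'pu_i/\gamma.$$
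Discard finitely many groups so that the remaining ones satisfy $\sum_i(u_i+2\alpha_i)\le1$ and $\beta p\sum_iu_i\le1$. Since $a_{n_i}\le\alpha_i<1$, we have $(u_i,\alpha_i)\in G_{n_i}$.

*Construction.* We build two learners. Let $I$ be either the set of remaining even indices or the set of remaining odd indices. Take $\nu$ uniform on $[0,1]$. For $i\in I$, choose pairwise disjoint intervals $H_i$ and $Z_i$ of lengths $(1-\eta)u_i$ and $(1+\eta)\alpha_i$.

The learner leaves $H_i$ unblocked exactly when $|S|\le n_i$ and $S$ avoids $Z_i$. It blocks everything else. This learner is monotone.

*Its rate.* Fix $l$. If no $i\in I$ has $n_i\ge l$, the miss rate is zero. Otherwise $\varepsilon(l)>0$, and we put $\xi_i=u_i/\varepsilon(l)$. For $n_i\ge l$, membership in $G_{n_i}$ gives $(1-\alpha_i)^l\le\min\{1,1/\xi_i\}$. By Bernoulli's inequality, the average miss rate is
$$(1-\eta)\sum_{i\in I:\,n_i\ge l}u_i\big(1-(1+\eta)\alpha_i\big)^l
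\le(1-\eta)\sum_{i\in I:\,n_i\ge l}u_i(1-\alpha_i)^{(1+\eta)l}
\le(1-\eta)\,\varepsilon(l)\sum_{i\in I}\min\{\xi_i,\xi_i^{-\eta}\}.$$

The indices in $I$ have equal parity, so consecutive $\xi_i$ differ by a factor greater than $\Gamma$. At most one lies in $[\Gamma^{-1/2},\Gamma^{1/2}]$, and it contributes at most $1$ to the last sum. The others contribute at most $2\Gamma^{-\eta/2}/(1-\Gamma^{-\eta})\le\eta$. The average miss rate is therefore at most $(1-\eta^2)\varepsilon(l)$, so the learner has rate at least $f$.

*Its breaches.* Let $I_t=\{i\in I:n_i\ge t\}$, and define independent variables
$$Y_t=\begin{cases}0&\text{if move }t\text{ is tapped and its payload is in }\bigcup_{i\in I_t}Z_i,\\
1+\theta&\text{if its target is vulnerable and its payload is in }\bigcup_{i\in I_t}H_i,\\
1&\text{otherwise.}\end{cases}$$

Suppose none of $Y_1,\dots,Y_T$ is zero, and let $i\in I_t$ with $t\le T$. No payload of $Z_i$ was tapped before move $t$. None was captured by a honeypot, since $Z_i$ is always blocked. Also $|S|<t\le n_i$. So $H_i$ is unblocked at move $t$.

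Consequently $\prod_{t\le T}Y_t\le(1+\theta)^{K_T}$ always holds. We have $\mathbb EY_t=1+\beta p\sum_{i\in I_t}u_i$, and $\ln(1+x)\ge x/2$ on $[0,1]$. Hence
$$\ln\mathbb E(1+\theta)^{K_T}\ge\frac{\beta p}2\sum_{t\le T}\sum_{i\in I_t}u_i .$$

Add these inequalities for the two learners. Every large $t$ belongs to a remaining group $i$, for which $n_i\ge t$ and
$$u_i\ge \frac{r_t}{\Gamma}\ge\frac{\Delta_{\theta'}(t)}{\theta'p\Gamma}.$$
The sum of the two right sides is therefore not $O(\log T)$. At least one of the two learners has the required property. ∎

### B.5 Explicit Bound – Proofs of Theorem 2 and Corollary 1

**Lemma 6.** For a monotone learner and $\lambda\ge0$ with $\lambda R_0<1$,
$$\ln\mathbb E\prod_{g<T}(1-\lambda R_g)^{-1}\le\int_0^{R_0}\sum_{g<T}\lambda(1-\lambda r)^{-g-1}Q_r(g)\,dr .$$

*Proof.* The expectation equals
$$\sum_{n\ge0}\lambda^n\sum_{0\le g_1\le\dots\le g_n<T}\ \int_{[0,R_0]^n}\Pr[R_{g_j}>u_j\text{ for all }j]\,du .$$
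We may assume that the $u_j$ are distinct. Cut the index sequence after each $j$ for which $u_j$ exceeds all later coordinates. This produces $m$ runs. Each run ends at its maximum, and these maxima satisfy $r_1>\dots>r_m$.

Let run $i$ have $n_i$ indices. Let $d_i$ be the increase of $g$ from the end of the previous run to the end of run $i$, starting from $g=0$. Keep only the constraints at the ends of runs. By monotonicity, the constraint for run $i$ implies that the tapped payloads of the corresponding $d_i$ moves have miss rate above $r_i$. These sets of moves are disjoint, so the probability is at most $\prod_iQ_{r_i}(d_i)$.

Within run $i$, the other values of $g$ can be chosen in $\binom{d_i+n_i-1}{n_i-1}$ ways. The other coordinates of $u$ contribute volume $r_i^{n_i-1}$. Moreover,
$$\sum_{n\ge1}\binom{d+n-1}{n-1}\lambda^nr^{n-1}=\lambda(1-\lambda r)^{-d-1}.$$
Relax the condition $\sum_i d_i<T$ to $d_i<T$ for each $i$. If $J(r)$ denotes the integrand in the lemma, the expectation is then at most
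$$\sum_{m\ge0}\int_{R_0>r_1>\dots>r_m>0}\prod_iJ(r_i)\,dr=\exp\int_0^{R_0}J(r)\,dr.\qquad∎$$

**Proof of Theorem 2.** Put $\lambda=\theta p$. Since $R_0\le C$, we have $\lambda R_0<1$.

Fix $0<r\le R_0$, and put $a=r/(eC)\le1/e$ and $u=\lfloor1/a\rfloor\ge2$. The function $x\mapsto x(1-x)^{u-1}$ increases on $[0,1/u]$, and $1/(u+1)<a\le1/u$. Therefore
$$ua(1-a)^{u-1}\ge\Big(\frac u{u+1}\Big)^u\ge\frac1e .$$
For $l\le u-1$, this gives $q_r(l)\le1\le e(1-a)^l$. For $u-1<l<T$, it gives
$$q_r(u-1)\le\frac C{ur}=\frac1{eua}\le(1-a)^{u-1},$$
so $q_r(l)\le(1-a)^l$ by Lemma 4. Averaging over the number of taps yields
$$Q_r(g)\le e(1-\gamma a)^g\qquad(g<T).$$

Let $z=1-\lambda r=1-y\gamma a$. Monotonicity and independence give $Q_r(i+j)\le Q_r(i)Q_r(j)$. Using the identity $z^{-g-1}=1+(1-z)\sum_{j=0}^{g}z^{-j-1}$, we obtain
$$\sum_{g<T}z^{-g-1}Q_r(g)\le\Big(\sum_{i<T}Q_r(i)\Big)\Big(1+(1-z)\sum_{j<T}z^{-j-1}Q_r(j)\Big).$$
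The last factor is at most
$$1+\frac{e(1-z)}{z-1+\gamma a}=1+\frac{ey}{1-y}.$$

Finally, $\sum_{i\ge0}\Pr[\mathrm{Bin}(i,\gamma)=l]=1/\gamma$ for each $l$, so
$$\lambda\int_0^{R_0}\sum_{i<T}Q_r(i)\,dr=\theta p\sum_{i<T}\mathbb ER_i\le\theta M.$$
Lemmas 3 and 6 and Markov's inequality complete the proof. ∎

**Proof of Corollary 1.** For (a), apply Theorem 2 with $C=d/4$ and $y=e/4$. Then $\theta=\gamma/(pd)$ and $\theta M\le\pi^2/6-1$. The exponential factor is below $e^{4.37}<80$.

For (b) and (c), observe that a pair $(r,a)\in G_\infty$ with $r>0$ and $r+a\le1$ forces $\theta^*\le\gamma a/(pr)$. Indeed, for any larger $\theta$, the terms $\Delta_\theta(n)$ are bounded away from zero.

For (b), Theorem 2 applies with $C=A$ and $M=O(\log T)$. Letting $y\to1$ proves the lower bound on $\kappa(f)$. For the upper bound, the inequality $xe^{1-x}\le1$ gives
$$aAe^{1-aA}(1-a)^l\le aAe^{1-a(l+A)}\le\frac A{l+A}. \tag{8}$$
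So $(aAe^{1-aA},a)\in G_\infty$. Letting $a\to0$ yields $\theta^*\le\gamma/(eAp)$, and Theorem 1 applies.

For (c), we have $(l+1)\varepsilon(l)\le\sum_{j\ge0}\varepsilon(j)\le L^*+d$. Theorem 2 therefore gives $\kappa(f)=\Omega(1/L^*)$. Now put $a=2(\ln L^*)/L^*$. Since $x^2e^{-ax}\le4/(ea)^2$ for $x\ge0$, every $j\ge0$ satisfies
$$(j+2)^2e^{-a(L^*+j)}\le\frac{4e^{-a(L^*-2)}}{(ea)^2}=\frac{e^{2a-2}}{\ln^2L^*}.$$
This is at most $d$ for large $L^*$. Then $(1/2,a)\in G_\infty$, and $\kappa(f)\le\theta^*\le2\gamma a/p$. ∎

### B.6 Square-Root Law – Proof of Theorem 3

(a) In the Markov model, the hypothesis gives $\mathbb EK_T=\sum_{k\ge1}w(k,T)=O(\ln(2T))$. Move $t$ starts with at most $t-1$ samples, so $\mathbb EK_T\ge p\sum_{l<T}\varepsilon(l)$. Thus, for some $c_0>0$,
$$\sum_{l<T}\varepsilon(l)\le c_0\ln(2T).$$

Since $\varepsilon$ is nonincreasing, Theorem 2 applies with $C=c_0\ln(2T)$ and $y=1/2$. It gives $w(k,T)\le2e^{-c_1k/\ln(2T)}$ for some $c_1>0$ and every monotone learner with rate at least $f$. The claim follows from
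$$\frac{c_1k}{\ln(2T)}\ge\sqrt k-\frac{\ln(2T)}{4c_1}.$$

(b) For $j\ge2$, put $L_j=2^j$, $a_j=2^{-L_j}$ and $r_j=L_ja_j$. Since $\sum_j(r_j+a_j)<1$, we can choose pairwise disjoint intervals $H_j,Z_j\subset[0,1]$ of lengths $r_j,a_j$. Take $\nu$ uniform. The learner leaves $H_j$ unblocked while $S$ avoids $Z_j$, and blocks everything else.

This learner is monotone. Define $f$ to be its exact rate, so that $\varepsilon(l)=\sum_jr_j(1-a_j)^l$. Then
$$\sum_{l<T}\varepsilon(l)\le\sum_jL_j\min\{1,T2^{-L_j}\}\le4\log_2T+\sum_jL_j2^{-L_j/2},$$
where we split the sum at $L_j=2\log_2T$. By Lemma 1, the Markov model achieves a positive exponent.

For the learner itself, take $k_j=L_j^2$ and $T_j=\lceil k_j/(\gamma a_j)\rceil$. Then $\ln T_j=O(\sqrt{k_j})$, and Lemma 2 gives
$$w(k_j,T_j)\ge\frac12\Big(1+\frac\gamma{pL_j}\Big)^{-L_j^2}\ge\frac12e^{-(\gamma/p)\sqrt{k_j}}.$$
Any bound $(2T)^ce^{-\psi(k)}$ must therefore have $\psi(k_j)\le O(\sqrt{k_j})$. ∎

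### B.7 Non-monotone Learners – Proof of Theorem 4

Put $r=d/4$ and $m=\lceil k/(pr)\rceil$. A payload consists of a uniform point of $[0,1]$ and an independent nonnegative integer label $N$. Let $H$ be the set of payloads whose point is less than $r$. Both learners always block the complement of $H$. Among any $m$ moves, with probability at least $1/2$, at least $k$ have a payload in $H$ and a vulnerable target.

*First learner.* Let $\Pr[N\ge l]=4/(l+2)^2$ for $l\ge0$. Leave $H$ unblocked exactly when $S$ is empty or its first element has label at least $|S|$. This learner has rate exactly $f$, and appending a sample never unblocks a payload.

Condition on everything in the first $m$ moves except the labels. This determines the first captured move, if there is one. With conditional probability at least $4/(m+2)^2$, the set $H$ stays unblocked throughout. Hence $w(k,m)\ge2/(m+2)^2$.

*Second learner.* Let $\Pr[N\ge l]=4/(l+2)^3$ for $l\ge1$. Leave $H$ unblocked exactly when some element of $S$ has label at least $|S|$. This learner ignores order. By a union bound, its average miss rate is at most $4rl/(l+2)^3\le\varepsilon(l)$.

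The probability that one of the first $m$ moves is tapped and has label at least $2m$ is
$$1-\Big(1-\frac{4\gamma}{(2m+2)^3}\Big)^m=\Omega(m^{-2}).$$
On this event, $H$ is unblocked during the next $m$ moves, which are independent of the first $m$. Hence $w(k,2m)=\Omega(k^{-2})$. ∎
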